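# A Polynomial Lower Bound for Online Directed Multicuts

Claude

*Autonomous unpublished manuscript*

In the online Directed Multicut (DM) problem, a directed graph with $n$ nodes and capacities on its edges is known in advance, and ordered pairs $(s,t)$ of nodes arrive one at a time. When a pair arrives, edges must be irrevocably deleted so that no $(s,t)$-path remains. The deleted capacity is compared with $opt$, the cost of a cheapest multicut for all the pairs. Undirected graphs admit a polylogarithmic competitive ratio. We prove that in directed graphs every online algorithm has ratio at least $n^{\varepsilon}$, for a small absolute constant $\varepsilon>0$. The bound needs no complexity assumption. It holds for randomized algorithms with unlimited running time against an oblivious adversary, already in the uncapacitated case (UDM) on acyclic graphs. We complement it with a deterministic $O(\sqrt n\log n)$-competitive algorithm for DM. For UDM we also give upper and lower bounds that are fixed powers of $n^2/opt$, up to logarithmic factors.

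**Keywords:** directed graphs; multicuts; online algorithms; lower bounds

## 1. INTRODUCTION AND PRELIMINARIES

Let $G=(V,E)$ be a simple directed graph with positive integral capacities $u_e$, and let $K\subseteq V\times V$. A set $C\subseteq E$ is a *$K$-multicut* if $G-C$ has no $(s,t)$-path for any $(s,t)\in K$. *Directed Multicut* (DM) asks for a $K$-multicut of least capacity, denoted by $opt$. UDM is the case of unit capacities.

In the *online* problem $G$ and $u$ are given at the start, and the pairs of $K$ arrive one by one. The algorithm may only add edges to $C$, and at all times $C$ must be a multicut for the pairs seen so far. It is *$\rho$-competitive* if its expected cost is at most $\rho\cdot opt$ on every fixed sequence of pairs.

The online model is the natural one for greedy methods. The algorithms of Kortsarts, Kortsarz, and Nutov [14] repeatedly take a pair that is still connected, delete edges for it, and never undo a deletion. Their ratios are $O(n^{2/3})$ for DM and $\tilde O(n^{2/3}/opt^{1/3})$ for UDM. That article also points out that no proof was known that the directed problem is harder than the undirected one. We ask whether a polynomial ratio is unavoidable for every method that commits to its deletions in this way.

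For the offline problem, Cheriyan et al. [7] gave the ratio $O(\sqrt{n\log n})$. It was lowered to $O(\sqrt n)$ by Gupta [12], to $\tilde O(n^{11/23})$ by Agarwal et al. [1], and to $n^{1/3+o(1)}$ by Bodwin and Samborska [5]. Chuzhoy and Khanna [8] showed that the flow-cut gap is $\tilde\Omega(n^{1/7})$. They also ruled out the ratio $2^{\log^{1-\delta}n}$ in polynomial time, for every $\delta>0$, unless $\mathrm{NP}\subseteq\mathrm{ZPP}$. Neither result restricts an online algorithm that may compute optimal integral multicuts.

For the online problem in undirected graphs, Alon et al. [2] gave a randomized algorithm with a polylogarithmic ratio. The fractional problem has ratio $O(\log n)$ even in directed graphs [2, 6]. We know of no earlier unconditional lower bound for online DM that is more than polylogarithmic. We prove a polynomial one.

**Theorem 1.1.** *There is an absolute constant $\varepsilon>0$ such that for every sufficiently large $n$ there is a simple acyclic $n$-node graph with unit capacities and the following property. Every online algorithm, even if randomized and computationally unbounded, has expected cost at least $n^{\varepsilon}\cdot opt$ on some fixed sequence of pairs with $opt>0$.*

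Together with [2], this is an unconditional super-polylogarithmic separation of the directed problem from the undirected one in the online model. Our $\varepsilon$ is very small, and we do not optimize it. In another parameter, however, the bound is tight. The hard inputs consist of $N=n^{\Omega(1)}$ batches of pairs, and the ratio is at least $N/100$ even if each batch is revealed at once. Buying an optimal multicut for each batch separately has ratio at most $N$. So on these inputs, reusing earlier deletions saves at most a constant factor in the worst case.

Polynomial upper bounds follow by adapting the methods of [12] and [14].

**Theorem 1.2.** *Online DM has a deterministic polynomial-time $O(\sqrt n\log n)$-competitive algorithm.*

**Theorem 1.3.** *(i) Online UDM has a deterministic polynomial-time algorithm that deletes $O((n\log n\cdot opt)^{2/3})$ edges. Its ratio is thus $\tilde O((n^2/opt)^{1/3})$.*

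*(ii) Fix $0<\delta<1$. For infinitely many $n$ there is a simple acyclic $n$-node graph with unit capacities on which every online algorithm has an input with $n^{2-\delta}\le opt\le n^{2-\Omega(\delta)}$ and expected cost at least $(n^2/opt)^{\varepsilon/2}\cdot opt$.*

Sections 2, 3, and 4 contain the proofs of the three theorems, in this order.

Logarithms are binary, and $\tilde O$ hides polylogarithmic factors. A *formula* is built from variables and the constants true and false using $\wedge$ and $\vee$ only. Its *size* is the number of occurrences of variables in it. A set $X$ of variables *satisfies* a formula if the formula holds when exactly the variables in $X$ are true. If the variables have weights $\omega$, then $\omega(X)$ is the total weight of $X$.

The idea of the lower bound is that each batch should be expensive to serve, yet reveal little about the optimal solution. We first arrange this in a game where one buys variables to satisfy arriving formulas. The hidden solution is the table of values of a low-degree polynomial $P$. The $i$th formula reveals one value $P(z_i)$. It demands that, on every line through $z_i$, the purchased table entries contain a low-degree curve with this value at $z_i$. A Kakeya-type argument shows that earlier purchases are of little help.

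The obstacle is that there are superpolynomially many curves, while the formula must have polynomial size. Section 2.1 overcomes this with auxiliary variables. Section 2.2 analyzes the game, and Section 2.3 turns it into a multicut instance.

**Remark.** Hoppenworth et al. [13] recently improved the unconditional lower bounds for online Directed Steiner Network, in which pairs must be connected rather than separated. We do not use their results, but several of our tools have earlier sources.

- Lemma 2.4 is the polynomial method of Dvir [10], in the form for curves used by Dvir and Wigderson [11].
- The checkers of Section 2.1 play the role of the inner decoders in PCP composition [3, 9], although we use no PCP theorem. Marx [15] used perfect hashing to create gaps for monotone circuits.
- The convex directions in Section 2.3 follow the labeling schemes of [8]; see also [4]. The labeled networks there are instances of Label Cut [16].

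## 2. THE LOWER BOUND

### 2.1. Checking a Short String

Let $B=2^h$ be sufficiently large. A *string* is a vector in $\mathbb F_2^B$, with coordinates $0,\dots,B-1$. The *blocks of depth $j$*, for $0\le j\le h$, are the $2^j$ dyadic intervals of $B/2^j$ coordinates. For a block $I$, a vector $\sigma\in\mathbb F_2^I$, and an element $\alpha$ of a finite field $\mathbb K$ of characteristic 2, put
$$\sigma\langle\alpha\rangle=\sum_{i\in I}\sigma_i\alpha^i .$$
This is $\mathbb F_2$-linear in $\sigma$. We say that $\alpha$ *separates* $\Lambda\subseteq\mathbb F_2^I$ if $\sigma\mapsto\sigma\langle\alpha\rangle$ is injective on $\Lambda$. Two distinct vectors take the same value for fewer than $B$ elements $\alpha$. This gives the following.

**Lemma 2.1.** *If $|\mathbb K|\ge 2B|\Lambda|^2$, then at least $3/4$ of the elements of $\mathbb K$ separate $\Lambda$.*

**Definition 2.1.** *An $(M,\Gamma)$-checker consists of at most $\Gamma$ variables with weights in $(0,1]$, a set $\mathrm{enc}(\sigma)$ of variables of weight at most 1 for each string $\sigma$, and a formula $D_S$ of size at most $\Gamma$ for each (possibly empty) affine subspace $S\subseteq\mathbb F_2^B$, such that:*

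*(C1) If $\sigma\in S$, then $\mathrm{enc}(\sigma)$ satisfies $D_S$.*

*(C2) For each set $X$ of weight less than $M$ there is a list $\Lambda(X)$ of at most $\Gamma$ strings that meets every $S$ for which $X$ satisfies $D_S$.*

We want $\Gamma=M^{O(1)}$ when $B$ is polylogarithmic in $M$. We start with a weaker object, in which variables of different depths have different budgets. For $0\le j\le h$ let
$$k_j=\lceil 2h\cdot 2^{j/8}\rceil,\qquad L_j=2^{k_j},$$
and let $\mathbb K_j$ be the field with $L_j^9$ elements. Then
$$L_0=B^2,\qquad L_j\le L_{j+1}\le L_j^2,\qquad k_0+\dots+k_j=O(k_j),\qquad k_h\le B^{1/4}. \tag{1}$$

Each block $I$ of depth $j<h$ gets variables $\xi_{I,\alpha,b}$ for $\alpha,b\in\mathbb K_j$. We say that these variables have depth $j$. A set $X$ is *sparse* if it has at most $L_j|\mathbb K_j|$ variables of each block of depth $j$, for every $j<h$. For a string $\sigma$, let $\mathrm{enc}_0(\sigma)$ consist of all the variables $\xi_{I,\alpha,b}$ with $b=\sigma|_I\langle\alpha\rangle$.

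**Lemma 2.2.** *There are an absolute constant $c$ and formulas $\Psi_S$, one for each affine subspace $S$, such that:*

*(a) If $\sigma\in S$, then $\mathrm{enc}_0(\sigma)$ satisfies $\Psi_S$.*

*(b) For each sparse $X$ there is a list of at most $2L_0$ strings that meets every $S$ for which $X$ satisfies $\Psi_S$.*

*(c) There are at most $L_j^c$ variables of depth $j$, and together they occur at most $L_j^c$ times in each $\Psi_S$.*

**Proof.** For a block $I$, a linear map $A:\mathbb F_2^I\to\mathbb F_2^w$, and $y\in\mathbb F_2^w$, we define a formula $\Phi_I(A,y)$. If $I$ has depth $h$, it is the constant true if $y$ is in the image of $A$, and false otherwise.

Now let $I$ have depth $j<h$ and halves $I',I''$. For $\alpha\in\mathbb K_j$, let $A'_\alpha$ and $A''_\alpha$ be the restrictions to the two halves of the linear map $\sigma\mapsto(A\sigma,\sigma\langle\alpha\rangle)$, whose values have $w+9k_j$ bits. Put
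$$\Phi_I(A,y)=\bigwedge_{\alpha\in\mathbb K_j}\ \bigvee_{b\in\mathbb K_j}\Big[\xi_{I,\alpha,b}\wedge\bigvee_{y'+y''=(y,b)}\big(\Phi_{I'}(A'_\alpha,y')\wedge\Phi_{I''}(A''_\alpha,y'')\big)\Big].$$

Let $I_0$ be the block of depth 0, and let $\Psi_\emptyset$ be false. A nonempty $S$ is defined by at least one and at most $B$ linear equations $a_i(\sigma)=y_i$, where we allow the equation $0=0$. Let $A_{i,\alpha}\sigma=(a_i(\sigma),\sigma\langle\alpha\rangle)$, and put
$$\Psi_S=\bigwedge_{\alpha\in\mathbb K_0}\ \bigvee_{b\in\mathbb K_0}\ \bigwedge_i\Phi_{I_0}\big(A_{i,\alpha},(y_i,b)\big).$$

(a) By induction from the deepest blocks upward, $\mathrm{enc}_0(\sigma)$ satisfies $\Phi_I(A,A\sigma|_I)$ for all $I$ and $A$: in each disjunction choose the values computed from $\sigma$. The same choice satisfies $\Psi_S$.

(b) For each block $I$ of depth $j$ we construct $\Lambda_I\subseteq\mathbb F_2^I$, depending only on $X$, such that $|\Lambda_I|\le 2L_j$ and
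$$X\text{ satisfies }\Phi_I(A,y)\ \Longrightarrow\ A\sigma=y\text{ for some }\sigma\in\Lambda_I. \tag{2}$$
At depth $h$ take $\Lambda_I=\mathbb F_2$.

At depth $j<h$, the set $\Lambda_{I'}\times\Lambda_{I''}$ has at most $4L_{j+1}^2$ elements. By (1) we have $|\mathbb K_j|\ge 32BL_{j+1}^4$, so at least $3/4$ of the $\alpha\in\mathbb K_j$ separate this set. As $X$ is sparse, at most half of the $\alpha$ have more than $2L_j$ values $b$ with $\xi_{I,\alpha,b}\in X$. Fix a separating $\alpha$ with at most $2L_j$ such values, and let
$$\Lambda_I=\{\sigma\in\Lambda_{I'}\times\Lambda_{I''}:\ \xi_{I,\alpha,\sigma\langle\alpha\rangle}\in X\}.$$
Then $|\Lambda_I|\le 2L_j$. Suppose that $X$ satisfies $\Phi_I(A,y)$, and look at the conjunct of this $\alpha$. Applying (2) to the two halves gives $\sigma\in\Lambda_{I'}\times\Lambda_{I''}$ and $b$ with $(A\sigma,\sigma\langle\alpha\rangle)=(y,b)$ and $\xi_{I,\alpha,b}\in X$. Hence $\sigma\in\Lambda_I$, which proves (2).

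Now suppose that $X$ satisfies $\Psi_S$, and take $\alpha\in\mathbb K_0$ that separates $\Lambda_{I_0}$. By (2) there is a value $b$ such that each equation of $S$ is solved by some $\sigma\in\Lambda_{I_0}$ with $\sigma\langle\alpha\rangle=b$. At most one member of $\Lambda_{I_0}$ has this value. That member solves all the equations, so $\Lambda_{I_0}$ is the required list.

(c) There are $2^jL_j^{18}\le L_j^{19}$ variables of depth $j$. Let $n_j$ be the number of occurrences in $\Psi_S$ of subformulas $\Phi_I$ with $I$ of depth $j$. Let $w_j$ be the number of output bits of their maps. Then
$$w_0=9k_0+1,\qquad w_{j+1}=w_j+9k_j,\qquad n_0\le BL_0^{18},\qquad n_{j+1}=n_j\cdot L_j^{18}\cdot 2^{w_{j+1}+1}.$$
By (1), $w_{j+1}=O(k_j)$. Applying (1) again gives $\log n_j=O(k_j)$. The variables of depth $j$ occur $n_jL_j^{18}=L_j^{O(1)}$ times. ∎

The important point in (c) is that the number of occurrences at each depth is polynomial in the budget of *that* depth. This allows us to substitute the construction into itself.

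**Lemma 2.3.** *There is an absolute constant $c_1$ such that an $(M,M^{c_1})$-checker exists whenever $\log M\ge B^{1/4}$.*

**Proof.** Put $\Gamma(\mu)=(\mu\sqrt{L_h})^{2c+4}$. We recursively construct a $(\mu,\Gamma(\mu))$-checker for every real $\mu>1/\sqrt{L_h}$. This suffices, since $L_h\le M$ by (1), and so $\Gamma(M)\le M^{3c+6}$.

If $\mu\le1$, take a single variable of weight 1. Let it be the formula $D_S$ for every $S$ and the only member of every $\mathrm{enc}(\sigma)$. A set of weight less than $\mu$ is empty, so (C2) holds with the empty list.

Let $\mu>1$, and put $\mu_j=\mu/\sqrt{L_j}$. For each variable $\xi$ of depth $j$, take a separate copy of the $(\mu_j,\Gamma(\mu_j))$-checker, and divide its weights by $|\mathbb K_j|\sqrt{L_j}$. The variables of the new checker are those of all the copies. Obtain $D_S$ from $\Psi_S$ by replacing each $\xi$ with the formula for $S$ in the copy of $\xi$. Let $\mathrm{enc}(\sigma)$ be the union of the encodings of $\sigma$ in the copies of the variables $\xi\in\mathrm{enc}_0(\sigma)$. Its weight is at most
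$$\sum_{j<h}2^j|\mathbb K_j|\cdot\frac1{|\mathbb K_j|\sqrt{L_j}}\le\sum_{j<h}\frac{2^j}{B}<1.$$
Property (C1) follows from Lemma 2.2(a).

For (C2), let $X$ have weight less than $\mu$. Call a variable $\xi$ of depth $j$ *heavy* if the part of $X$ in its copy has weight at least $\mu_j$ before scaling, and *light* otherwise. A heavy $\xi$ contributes at least $\mu/(|\mathbb K_j|L_j)$ to the weight of $X$. Hence the set $X_0$ of heavy variables is sparse. Let $\Lambda(X)$ be the union of the list of $X_0$ from Lemma 2.2(b) and the lists of the copies of all light variables.

Suppose that $X$ satisfies $D_S$. If it satisfies the formula for $S$ in the copy of a light variable, then the list of that copy meets $S$. Otherwise all the satisfied copies belong to heavy variables. By monotonicity $X_0$ satisfies $\Psi_S$, and so the list of $X_0$ meets $S$.

By Lemma 2.2(c), the number of variables, the size of $D_S$, and $|\Lambda(X)|$ are all at most
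$$2L_0+\sum_{j<h}L_j^c\,\Gamma(\mu_j)=2L_0+\Gamma(\mu)\sum_{j<h}L_j^{-2}\le\Gamma(\mu).$$
The last step uses $\Gamma(\mu)\ge L_0^2$ and $\sum_{j<h}L_j^{-2}\le h/B^4$. ∎

### 2.2. An Online Game with Formulas

Let $r$ be a sufficiently large power of 2, and put
$$N=r^r,\qquad q=r^5,\qquad \mathbb F=\mathbb F_q,\qquad \Sigma=\mathbb F^r.$$
Thus $|\Sigma|=N^5$. A *curve* is a map $\gamma:\mathbb F\to\Sigma$ given by $r$ polynomials of degree less than $r^2$. We write $\mathbb F^*=\mathbb F\setminus\{0\}$.

**Lemma 2.4.** *Let $Y\subseteq\mathbb F^*\times\Sigma$ with $|Y|\le rqN$. Call $v\in\Sigma$ cheap for $Y$ if some curve $\gamma$ has $\gamma(0)=v$ and $(\lambda,\gamma(\lambda))\in Y$ for at least $q/2$ values of $\lambda$. Then at most $|\Sigma|/r$ values are cheap for $Y$.*

**Proof.** Let $e=r^3/4$. The number of monomials of degree at most $e$ in $r+1$ variables is at least
$$\binom{e+r}{r}\ge(r^2/4)^r>r^{r+6}=rqN.$$
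So some nonzero polynomial $g(\lambda,a_1,\dots,a_r)$ of degree at most $e$ vanishes on $Y$. Divide $g$ by the largest power of $\lambda$ that divides it. It still vanishes on $Y$, because $\lambda\neq0$ there, and now $g(0,\cdot)$ is a nonzero polynomial.

Let $\gamma$ witness that $v$ is cheap. The polynomial $g(\lambda,\gamma(\lambda))$ has degree at most $er^2=q/4$ and at least $q/2$ roots, so it is zero. Thus $g(0,v)=0$. By the Schwartz–Zippel lemma, this holds for at most an $e/q\le1/r$ fraction of $\Sigma$. ∎

A *strategy* maps each sequence $(v_1,\dots,v_N)\in\Sigma^N$ to sets of variables $\emptyset=X_0\subseteq X_1\subseteq\dots\subseteq X_N$, where $X_i$ depends only on $v_1,\dots,v_i$.

**Lemma 2.5.** *There are a set $\Omega$ of $N^{O(1)}$ variables with weights $\omega$ in $(0,1]$, and nonconstant formulas $F_{i,v}$ of size $N^{O(1)}$ for $1\le i\le N$ and $v\in\Sigma$, such that:*

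*(a) For every $(v_1,\dots,v_N)$, some set of weight at most 2 satisfies all of $F_{1,v_1},\dots,F_{N,v_N}$.*

*(b) Fix any strategy, and let $v_1,\dots,v_N$ be independent and uniform. The probability that $X_i$ satisfies $F_{i,v_i}$ for every $i$ and $\omega(X_N)<N/4$ is at most $4/r$.*

**Proof.** Fix a set $H\subseteq\mathbb F$ of size $r$, and let $z_1,\dots,z_N$ be the points of $H^r$. Let $U$ contain one nonzero vector from each one-dimensional subspace of $\mathbb F^r$, so that $q^{r-1}\le|U|\le q^r$. For fixed $i$, the points $z_i+\lambda d$ with $d\in U$ and $\lambda\in\mathbb F^*$ are distinct.

For every $z\in\mathbb F^r$ and $a\in\Sigma$ there is a *table variable* $x_{z,a}$ of weight $q^{-r}$.

Let $B=r^4$ and $M=N^2|U|$. The coefficients of a curve take $5r^3\log r\le B$ bits. Using an $\mathbb F_2$-basis of $\mathbb F$, we read the initial bits of a string $\sigma$ as a curve $\gamma_\sigma$. Each value $\gamma_\sigma(\lambda)$ is then $\mathbb F_2$-linear in $\sigma$. Since $\log M\ge r=B^{1/4}$, Lemma 2.3 gives an $(M,M^{c_1})$-checker. For each $i$ and each $d\in U$, add to $\Omega$ a separate copy of this checker, with its weights divided by $N|U|$. Denote its formulas by $D^{i,d}_S$.

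Let $\mathbb K$ be the smallest field of characteristic 2 with $|\mathbb K|\ge 2BM^{2c_1}$. Define
$$F_{i,v}=\bigwedge_{d\in U}\ \bigwedge_{\alpha\in\mathbb K}\ \bigvee_{b\in\mathbb K}\ \bigwedge_{\lambda\in\mathbb F^*}\ \bigvee_{a\in\Sigma}\Big(x_{z_i+\lambda d,\,a}\wedge D^{i,d}_{S(v,\alpha,b,\lambda,a)}\Big),$$
where
$$S(v,\alpha,b,\lambda,a)=\{\sigma:\ \gamma_\sigma(0)=v,\ \ \sigma\langle\alpha\rangle=b,\ \ \gamma_\sigma(\lambda)=a\}.$$
All the sizes are $N^{O(1)}$. The empty set does not satisfy $F_{i,v}$, so (a) will imply that $F_{i,v}$ is nonconstant.

(a) Interpolate a polynomial map $P:\mathbb F^r\to\Sigma$, of degree less than $r$ in each variable, with $P(z_i)=v_i$ for all $i$. Take the table variables $x_{z,P(z)}$, whose total weight is 1. Each map $\lambda\mapsto P(z_i+\lambda d)$ is a curve. In the checker of $(i,d)$, take the encoding of a string representing this curve. These encodings have total weight at most 1, and by (C1) the resulting set satisfies every $F_{i,v_i}$.

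(b) We first prove the following claim.

> If $\omega(X)<N$ and $X$ satisfies $F_{i,v}$, then for each $d\in U$ there is a curve $\gamma$ with $\gamma(0)=v$ and $x_{z_i+\lambda d,\gamma(\lambda)}\in X$ for all $\lambda\in\mathbb F^*$.

The part of $X$ in the checker of $(i,d)$ has weight less than $M$ before scaling. So (C2) gives it a list $\Lambda$. Take $\alpha\in\mathbb K$ that separates $\Lambda$, and take $b$ for which the corresponding disjunct holds. For each $\lambda\in\mathbb F^*$ we get a string $\sigma\in\Lambda$ with
$$\sigma\langle\alpha\rangle=b,\qquad \gamma_\sigma(0)=v,\qquad x_{z_i+\lambda d,\gamma_\sigma(\lambda)}\in X.$$
As $\alpha$ separates $\Lambda$, it is the same string for every $\lambda$. This proves the claim.

Now fix a strategy. For each $i$ and $d$ let
$$Y_{i,d}=\{(\lambda,a)\in\mathbb F^*\times\Sigma:\ x_{z_i+\lambda d,a}\in X_{i-1}\}.$$
If $\omega(X_{i-1})<N$, let $f_i$ be the fraction of $d\in U$ such that $v_i$ is cheap for $Y_{i,d}$. Otherwise let $f_i=0$.

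In the first case $\sum_d|Y_{i,d}|<Nq^r\le qN|U|$. So at most a $1/r$ fraction of the $d$ have $|Y_{i,d}|>rqN$. Since $v_i$ is independent of $X_{i-1}$, Lemma 2.4 gives $\mathbb E[f_i]\le 2/r$.

Suppose that the event in (b) occurs. Take $d$ such that $v_i$ is not cheap for $Y_{i,d}$, and apply the claim to $X_i$. Of the $q-1$ table variables that it provides, at most $q/2-1$ are in $X_{i-1}$, so at least $q/2$ are new. Different $d$ give different variables. Therefore
$$\omega(X_i)-\omega(X_{i-1})\ge(1-f_i)\,|U|\cdot\frac q2\cdot q^{-r}\ge\frac{1-f_i}2.$$
Summing over $i$ and using $\omega(X_N)<N/4$, we obtain $\sum_if_i>N/2$. By Markov's inequality this has probability at most $4/r$. ∎

### 2.3. From Formulas to Multicuts

A *network* is a directed multigraph with two distinguished nodes $s,t$ and a label on each edge. A set of labels *cuts* the network if deleting the edges with these labels leaves no $(s,t)$-path.

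Let $Z=N^{O(1)}$, $Z\ge2$, bound the size of all the formulas $F_{i,v}$. Let $Q$ be the least power of 2 with $Q\ge Z^2$. For $Y\subseteq\Omega\times\mathbb F_Q$, let $\mathrm{maj}(Y)$ be the set of $x\in\Omega$ for which $Y$ contains at least $Q/2$ of the labels $(x,\iota)$.

**Lemma 2.6.** *For each $F=F_{i,v}$ there are $Q(Q-1)$ networks with labels in $\Omega\times\mathbb F_Q$. Each has at most $Z+1$ nodes, contains an $(s,t)$-path, and uses no label twice. Moreover:*

*(a) If $X$ satisfies $F$, then $X\times\mathbb F_Q$ cuts all these networks.*

*(b) If $Y$ cuts all these networks, then $\mathrm{maj}(Y)$ satisfies $F$.*

**Proof.** Eliminate the constants from $F$. Represent a variable by one edge with that label, $\wedge$ by parallel composition, and $\vee$ by series composition. This gives a network $H$ with at most $Z$ edges and $Z+1$ nodes, and $X$ cuts $H$ exactly when $X$ satisfies $F$.

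Assign disjoint sets $J_e\subseteq\mathbb F_Q$ of size $Z$ to the edges $e$ of $H$. For $\alpha\in\mathbb F_Q$ and $\beta\in\mathbb F_Q^*$, form $H_{\alpha,\beta}$ as follows. Replace each edge $e$, with label $x$, by $Z$ parallel edges with labels $(x,\alpha+\beta\iota)$ for $\iota\in J_e$. All labels in $H_{\alpha,\beta}$ are distinct, and (a) is clear.

For (b), suppose that $\mathrm{maj}(Y)$ does not satisfy $F$. Then $H$ has an $(s,t)$-path with no label in $\mathrm{maj}(Y)$. Let $e$ be an edge of this path with label $x$, and let $\theta>1/2$ be the fraction of the labels $(x,\iota)$ that are outside $Y$.

Choose $\alpha,\beta$ uniformly. For $\iota\ne\iota'$, the pair $(\alpha+\beta\iota,\alpha+\beta\iota')$ is a uniform pair of distinct elements. So the number of parallel copies of $e$ with labels outside $Y$ has mean $Z\theta$ and variance at most $Z\theta(1-\theta)$. By Chebyshev's inequality it is zero with probability at most $(1-\theta)/(Z\theta)<1/Z$. A union bound over the path shows that $Y$ fails to cut some $H_{\alpha,\beta}$. ∎

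List the networks of all the formulas $F_{i,v}$ as $H_1,\dots,H_\Delta$. Put
$$T=2\Delta Z,\qquad J=T\Delta^2,\qquad \mathcal P=\{1,\dots,T\}\times\mathbb Z_J^2,\qquad W=|\mathcal P|\,Q\,|\Omega|.$$
The elements of $\mathcal P$ are called *sites*. A *track* of *type* $\tau\in\{1,\dots,\Delta\}$ is a pair $\ell=(\tau,y)$ with $y\in\mathbb Z_J^2$. Its sites are
$$p_j(\ell)=\big(j,\ y+j(\tau,\tau^2)\big),\qquad j=1,\dots,T.$$
The tracks of any one type partition $\mathcal P$.

The graph $G$ is defined as follows.

1. For each site $p$ and label $(x,\iota)$ there is an edge between two new nodes, called the *gate* of this label at $p$. Its capacity is $\lceil|\Omega|\,\omega(x)\rceil$.
2. For each track $\ell$ of type $\tau$ there are nodes $(\ell,j,a)$, where $0\le j\le T$ and $a$ is a node of $H_\tau$. For $j\geq1$ there is a *waiting edge* from $(\ell,j-1,a)$ to $(\ell,j,a)$.
3. For each such $\ell$, each $j\ge1$, and each edge $ab$ of $H_\tau$, consider the gate of the label of $ab$ at $p_j(\ell)$. Add an edge from $(\ell,j-1,a)$ to its tail, and an edge from its head to $(\ell,j,b)$.

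All edges other than gates have capacity $NW$. The graph is acyclic, and its size and capacities are $N^{O(1)}$.

The *pair of a track* $\ell$ is $((\ell,0,s),(\ell,T,t))$. The input associated with $(v_1,\dots,v_N)$ has $N$ batches. Batch $i$ consists of the pairs of all tracks whose type is one of the networks of $F_{i,v_i}$.

**Lemma 2.7.** *Every such input has $opt\le3W$.*

**Proof.** Let $X$ be the set from Lemma 2.5(a). At every site, delete the gates with labels in $X\times\mathbb F_Q$. Their capacity is at most $|\mathcal P|Q(2|\Omega|+|\Omega|)=3W$.

Suppose that a path survives for the pair of a requested track $\ell$ of type $\tau$. It visits nodes $(\ell_j,j,a_j)$ for $j=0,\dots,T$, where $\ell_0=\ell_T=\ell$. Whether its $j$th step is a waiting edge or passes through a gate, we have $p_j(\ell_{j-1})=p_j(\ell_j)$.

Let $\tau_j$ be the type of $\ell_j$. Adding the displacements from the first site to the last gives
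$$\sum_{j=1}^{T-1}(\tau_j,\tau_j^2)\equiv(T-1)(\tau,\tau^2)\pmod J.$$
All coordinates on both sides lie strictly between 0 and $J$, so equality holds over the integers. Hence $\sum_{j=1}^{T-1}(\tau_j-\tau)^2=0$, and every $\ell_j$ has type $\tau$. Tracks of the same type that share a site are equal, so $\ell_j=\ell$ for all $j$.

No label occurs twice in $H_\tau$. Thus, whenever the $j$th step passes through a gate, $a_{j-1}a_j$ is the edge of $H_\tau$ with that gate's label. We obtain an $(s,t)$-walk in $H_\tau$ with no label in $X\times\mathbb F_Q$, contrary to Lemma 2.6(a). ∎

**Lemma 2.8.** *Let $C$ be a set of gates that separates the pairs of all tracks of type $\tau$. Let $Y_p$ be the set of labels whose gates at $p$ are in $C$. Then $Y_p$ cuts $H_\tau$ for all but at most a $Z/T$ fraction of the sites $p$.*

**Proof.** Fix a track $\ell$ of type $\tau$. Let $R_j$ be the set of nodes $a$ of $H_\tau$ such that $(\ell,j,a)$ is reachable from $(\ell,0,s)$ in $G-C$. Because of the waiting edges, $s\in R_0\subseteq\dots\subseteq R_T$. By assumption $t\notin R_T$.

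If $Y_{p_j(\ell)}$ does not cut $H_\tau$, then some edge leaving $R_{j-1}$ has its label outside $Y_{p_j(\ell)}$, and so $R_j\ne R_{j-1}$. This happens for at most $Z$ of the $T$ values of $j$. The tracks of type $\tau$ partition the sites, which gives the statement. ∎

In particular the empty set is not a multicut, so $opt>0$.

**Proof of Theorem 1.1.** Fix a deterministic online algorithm for $G$, and choose $v_1,\dots,v_N$ independently and uniformly. Let $Y_p^i$ be the set of labels whose gates at $p$ have been deleted by the end of batch $i$. For each site $p$, the sets $\mathrm{maj}(Y_p^i)$, $1\le i\le N$, form a strategy.

Call $p$ *successful* if $\mathrm{maj}(Y_p^i)$ satisfies $F_{i,v_i}$ for all $i$. Call it *lucky* if, in addition, $\omega(\mathrm{maj}(Y_p^N))<N/4$. By Lemma 2.5(b) and Markov's inequality, with probability at least $1-16/r$ at most a quarter of the sites are lucky. We show that in this event the algorithm pays at least $NW/32$.

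This is clear if it deletes an edge that is not a gate. Otherwise apply Lemma 2.8 to each requested type at the end of its batch. Together with Lemma 2.6(b), this shows that at most a $\Delta Z/T=1/2$ fraction of the sites are unsuccessful. So at least a quarter of the sites are successful but not lucky. At each of them the deleted gates have capacity at least $(Q/2)\,|\Omega|\,(N/4)$. The total is at least $NW/32$.

A randomized algorithm is a distribution over deterministic ones. By averaging and Lemma 2.7, it therefore has a fixed input on which its expected cost is at least
$$\Big(1-\frac{16}r\Big)\frac{NW}{32}\ge\frac N{100}\cdot opt.$$

To remove the capacities, replace each edge $e$ by $u_e$ internally disjoint paths of length two. The new graph is simple and acyclic, has $N^{O(1)}$ nodes, and has the same optimum. An online algorithm for it gives one for $G$ of no greater cost: delete $e$ as soon as all its paths are broken.

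Finally, doubling $r$ replaces $N$ by at most $N^3$. So for every large $n$ we can choose $r$ such that $N=n^{\Omega(1)}$ and the graph has at most $n$ nodes. Adding isolated nodes completes the proof. ∎

## 3. AN $O(\sqrt n\log n)$-COMPETITIVE ALGORITHM FOR DM

We show that the rounding of Gupta [12] still works when the fractional solution grows over time. That solution is supplied by the following result.

**Theorem 3.1 (Buchbinder and Naor [6]).** *Suppose that $m\ge2$ nonnegative variables $x_e$ have positive costs $u_e$, and constraints of the form $\sum_{e\in P}x_e\ge1$ arrive online. There is a deterministic polynomial-time algorithm that never decreases a variable, satisfies each constraint on arrival, and keeps $\sum_eu_ex_e$ within a factor $O(\log m)$ of the optimum for the constraints seen so far.*

### 3.1. The Algorithm

Start with $C=\emptyset$. When a pair $(s,t)$ arrives, do the following.

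(a) While $G$ has an $(s,t)$-path $P$ with $\sum_{e\in P}x_e<1/2$, give the constraint of $P$ to the algorithm of Theorem 3.1. Then put $y_e=2\min\{x_e,1\}$.

(b) Add to $C$ every edge with $y_e\ge1/\sqrt n$.

(c) If $t$ is still reachable from $s$, let $H$ be the subgraph of $G-C$ induced by the nodes on $(s,t)$-walks. Let $B_\rho$ be the set of nodes at $y$-distance at most $\rho$ from $s$ in $H$. Choose $\rho\in[1/3,2/3]$ to minimize the capacity of the edges of $H$ leaving $B_\rho$, and add these edges to $C$.

After (a), every $(s,t)$-path has $y$-length at least 1. So $t\notin B_\rho$, and (c) separates the pair.

**Lemma 3.2.** *Each node belongs to $H$ in at most $6\sqrt n$ executions of step (c).*

**Proof.** Any path of $G-C$ between two nodes of $H$ lies in $H$. So after step (c), no node of $B_\rho$ reaches a node of $H$ outside $B_\rho$. Also, all edges of $H$ have length less than $1/\sqrt n$.

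If $v\in B_\rho$, then a $(v,t)$-path has at least $\sqrt n/3$ nodes outside $B_\rho$, and $v$ ceases to reach them. If $v$ is a node of $H$ outside $B_\rho$, then a shortest $(s,v)$-path has at least $\sqrt n/3$ nodes in $B_\rho$, and they cease to reach $v$. Initially $v$ has at most $n$ ancestors and at most $n$ descendants. The bound follows. ∎

**Proof of Theorem 1.2.** Let $y^*$ denote the final lengths. Every multicut satisfies all the constraints generated in (a), so $\sum_eu_ey^*_e=O(\log n)\cdot opt$.

Step (b) costs at most $\sqrt n\sum_eu_ey^*_e$ in total. In step (c), a uniformly random $\rho$ cuts each edge $e$ of $H$ with probability at most $3y_e$. One execution therefore costs at most $3\sum_{e\in H}u_ey_e^*$. By Lemma 3.2, all executions together cost at most $18\sqrt n\sum_eu_ey_e^*$.

Each iteration of (a) raises $\sum_e\min\{x_e,1\}$ by at least $1/2$. So there are at most $2|E|$ iterations overall, and the running time is polynomial. ∎

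## 4. THE UNCAPACITATED CASE WITH A LARGE OPTIMUM

Let $R(G)$ be the number of ordered pairs of distinct nodes $(a,b)$ such that $b$ is reachable from $a$.

**Lemma 4.1 ([14], Lemma 2.4 and the proof of Corollary 2.5).** *Let $p\ge2$ be an integer, and let $t$ be reachable from $s$ in a simple directed graph $G$, at distance at least $4p\log n+2$. One can find in polynomial time an $(s,t)$-cut $C$ with $R(G)-R(G-C)=\Omega(|C|p^2)$.*

**Proof of Theorem 1.3.** (i) Keep a counter $\nu$, initially 0, and put
$$p(\nu)=\max\Big\{2,\ \Big\lceil\Big(\frac{n^2}{(\nu+1)\log n}\Big)^{1/3}\Big\rceil\Big\}.$$
When $(s,t)$ arrives, repeat the following while the remaining graph has an $(s,t)$-path with fewer than $4p(\nu)\log n+2$ edges: delete the path and increase $\nu$ by one. If $t$ is then still reachable, delete the cut of Lemma 4.1 for $p=p(\nu)$.

Nothing is deleted if $opt=0$, and the claimed bound is trivial if $opt\log n>n^2$. Assume that neither holds. The deleted paths are edge-disjoint, so $\nu\le opt$ throughout. Their total length is
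$$O\Big(\log n\sum_{\nu<opt}p(\nu)\Big)=O\big((n\log n\cdot opt)^{2/3}\big).$$
Since $R$ never increases and starts below $n^2$, the cuts have $O(n^2/p(opt)^2)$ edges in total. This obeys the same bound.

(ii) Let $G_1$ be the graph of Theorem 1.1 on $n_1$ nodes. It has at most $2n_1$ edges, because every edge lies on one of the paths of length two. Let $\kappa=\lceil n_1^{2/\delta}\rceil$. Replace each node by $\kappa$ copies, each edge by all $\kappa^2$ edges between the copies of its ends, and each arriving pair by the corresponding $\kappa^2$ pairs. The new graph is simple and acyclic, and has $n=\kappa n_1$ nodes.

A multicut of $G_1$ lifts to a multicut that is $\kappa^2$ times as large. Conversely, choose one copy of each node independently and uniformly. The chosen nodes induce a copy of $G_1$, and a multicut $C$ of the new graph restricts to a multicut of this copy with expected size $|C|/\kappa^2$. Hence $opt=\kappa^2opt_1$, where $opt_1$ is the optimum in $G_1$.

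Making the random choice in advance turns an online algorithm for the new graph into one for $G_1$, with expected cost smaller by the factor $\kappa^2$. By Theorem 1.1, some input with $opt_1\ge1$ thus forces expected cost at least $n_1^{\varepsilon}\cdot opt$. On this input
$$n_1/2\le n^2/opt=n_1^2/opt_1\le n_1^2\le n^{\delta}.$$
Since $n_1=n^{\Omega(\delta)}$, this gives the stated range of $opt$, and also $n_1^{\varepsilon}\ge(n^2/opt)^{\varepsilon/2}$. ∎
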